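# Multi-Task Regression with Heterogeneous Supports: Minimax Rates and Exact Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ sparse regressions whose supports overlap without being equal. Behdin, Loewinger, Kishida, Parmigiani and Mazumder proposed to fit them jointly with a penalty, called Zbar, on the variance of the support indicators. Their prediction bound is that of $K$ separate regressions. We prove a sharper oracle inequality for the same estimator, for arbitrary designs and arbitrary dependence between tasks. A matching lower bound gives the minimax rate as a function of support heterogeneity, noise levels and dependence. We then show that the estimator recovers every support exactly, even when the supports differ, and we determine the minimax sample size up to constants. For independent isotropic tasks with regular supports, and under an entrywise signal condition, the tuning $\delta=2\sigma^2\log p/n$ attains the information-theoretic threshold with its exact constant. A variant of the penalty does so for all support patterns.

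## 1 Introduction

In multi-task learning (MTL) one observes a design $X_k\in\mathbb R^{n_k\times p}$ and a response $y_k\in\mathbb R^{n_k}$ for each task $k\in[K]$. When every task has $s$ relevant features and most are shared, a joint fit should not have to search for the shared features $K$ times. This paper quantifies the saving. We first recall what is known for one task and for several.

### 1.1 Limits of Subset Selection

For one regression, the minimax prediction error has order $\sigma^2s\log(p/s)/n$ (Raskutti et al., 2011). Wang et al. (2010) gave necessary conditions for support recovery. Jin et al. (2011) found the exact threshold for fixed $s$ through an analogy with multiple-access channels, and Scarlett and Cevher (2017) proved strong converses using information densities.

### 1.2 Sparse Multi-task Learning

For a common support, Lounici et al. (2011) obtained estimation rates. Recovery was studied by Kolar et al. (2011), Jin and Rao (2013), Ramesh et al. (2021) and Butucea et al. (2023). The signal scale $\log p+\sqrt{K\log p}$ that appears below is familiar from that setting.

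Partially shared supports are treated by the dirty model (Jalali et al., 2013) and by double sparse methods (Abramovich and Grinshtein, 2013; Cai et al., 2022). Liu et al. (2025) found rate-optimal recovery conditions for the double sparse class, in which each nonzero coefficient must individually exceed the noise level. Li and Li (2026) found minimax rates when tasks share coefficient values. These works assume independent noise.

Our starting point is Behdin et al. (2022), who allow any dependence between tasks. Write $v_k=\sigma_k^2/n_k$ and $V=\sum_kv_k$. Their Theorem 1 bounds the prediction error of the Zbar estimator by a multiple of $sV\log(p/s)$, plus approximation and penalty terms. Their Theorem 2 concerns selection. It yields exact recovery when all supports coincide and the squared minimum signals add up to order $V\log p$, counting only tasks with $n_k\gtrsim s\log p$. For unequal but regular supports, a signal of order $sV\log p$ ensures that each common feature is selected by at least one task.

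### 1.3 Outline of the approach and contributions

We compare each candidate family of supports with a nearby reference family. The reference is paid for once, and the penalty pays for each task's departures from it. Dependence enters through one number $\rho\in[\max_kv_k,V]$, defined by a generalized Hölder inequality.

The contributions are as follows. **(1)** We replace $sV\log(p/s)$ by
$$sV+s\log(p/s)\,(\rho+V_{h/s}),$$
where $h$ measures support heterogeneity and $V_r$ is the sum of the $r$ largest $v_k$. This rate is minimax (Theorems 1 and 2). **(2)** We prove exact recovery of unequal supports. For regular supports and independent tasks with $v_k=v$, a common feature needs total signal $v\{\log(pK)+\sqrt{K\log(pK)}\}$, and no task needs to have $s\log p$ samples (Theorems 3 and 4). **(3)** We identify the exact recovery threshold for unequal supports and attain it without knowledge of the coefficients (Theorem 5).

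## 2 Methods

**Notation.** Throughout, $K\ge2$, $1\le s\le p/2$, $\ell=\log(p/s)$ and $L=\log(pK)$. The matrix $B$ has columns $\beta_k$. The binary matrix $Z$ has columns $z_k$ with supports $S_k$. We put $S_{\rm all}(Z)=\bigcup_kS_k$ and $S_{\rm common}(Z)=\bigcap_kS_k$. The projection onto the span of the columns of $X_k$ indexed by $S$ is $P_{k,S}$. The constants $c,C$, and those hidden in $\lesssim$, are universal.

### 2.1 Estimators

A pair $(B,Z)$ is feasible if $\operatorname{supp}(\beta_k)\subseteq S_k$ and $|S_k|\le s$ for all $k$. Let $(\hat B,\hat Z)$ minimize, over feasible pairs,
$$\sum_k\frac1{n_k}\|y_k-X_k\beta_k\|^2+\Omega(B)+H_\delta(Z),\qquad H_\delta(Z)=\min_{\bar z\in\mathbb R^p}\sum_k\delta_k\|z_k-\bar z\|^2.\tag{1}$$
Here $\delta_k\ge0$, and $\Omega\ge0$ is any penalty, such as the ridge and Bbar terms of Behdin et al. Their estimator is the case $\delta_k=\delta$. Then $H_\delta=\delta H$, where
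$$H(Z)=\sum_j\psi(m_j),\qquad \psi(u)=u(1-u/K),\qquad m_j=\#\{k:j\in S_k\}.$$

Following them, we call $Z$ *regular* if every $m_j$ lies in $\{0,1,K\}$. Since $\psi(u)+u/K-1=(u-1)(1-u/K)$, every feasible $Z$ satisfies
$$H(Z)\ge|S_{\rm all}(Z)|-s.\tag{2}$$
Equality holds when $Z$ is regular and all $|S_k|=s$. The *union estimator* is (1) with $H_\delta(Z)$ replaced by $\delta|S_{\rm all}(Z)|$, a group $\ell_0$ penalty.

## 3 Statistical Theory

**Model setup.** We observe $y_k=y_k^*+\epsilon_k$, where $y_k^*$ is any function of $X_k$ and $\epsilon_k\sim N(0,\sigma_k^2I)$. The noise is independent of the designs. The joint law of $\epsilon_1,\dots,\epsilon_K$ is unrestricted. Put $\xi_k=\epsilon_k/\sqrt{n_k}$, $v_{\max}=\max_kv_k$, and
$$\mathcal L(B)=\sum_k\frac1{n_k}\|y_k^*-X_k\beta_k\|^2.$$

**Definition 1.** A number $\rho\in[v_{\max},V]$ is a *dependence bound* for random elements $W_1,\dots,W_K$ if, for all measurable $g_k\ge0$,
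$$\mathbb E\prod_kg_k(W_k)^{v_k/\rho}\le\prod_k\{\mathbb Eg_k(W_k)\}^{v_k/\rho}.$$

From now on, $\rho$ is a dependence bound for the noise vectors. The estimators do not use it.

**Remark 1.** By Hölder's inequality, $\rho=V$ is always valid. If the tasks split into independent blocks $G$, any $\rho\ge\max_G\sum_{k\in G}v_k$ is valid. In particular, independent tasks have $\rho=v_{\max}$. If $(\xi_1,\dots,\xi_K)$ is jointly Gaussian with covariance $\Gamma$, then $\rho=\|\Gamma\|_{\rm op}$ is valid. This follows from Theorem 1(i) of Chen et al. (2015), which states that $\mathbb E\prod_kf_k(\xi_k)\le\prod_k\|f_k(\xi_k)\|_{q_k}$ for $f_k\ge0$ whenever $\Gamma\preceq\operatorname{diag}(q_k\Gamma_{kk})$. For a related use of Hölder's inequality with dependent sums, see Janson (2004).

### 3.1 An Optimal Prediction Bound

**Theorem 1.** *Fix any designs, any feasible $(B,Z)$ and $x>0$. With probability at least $1-e^{-x}$,*
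$$\begin{aligned}\mathcal L(\hat B)+H_\delta(\hat Z)+2\Omega(\hat B)\le{}&3\mathcal L(B)+2H_\delta(Z)+2\Omega(B)\\&+32\Big\{4sV+\rho(s\ell+x)+s\sum_k\big(v_k\ell-\delta_k/64\big)_+\Big\}.\end{aligned}$$

Theorem 1 of Behdin et al. follows by taking $B$ to be the best sparse approximation, setting $x=10s\ell$ and $\rho=V$, and bounding the last sum by $V\ell$. For this case the proof needs only that each $\epsilon_k$ is independent of its own $X_k$, since Hölder's inequality applies to the pairs $(X_k,\epsilon_k)$. The improvement comes from replacing $V$ by $\rho$, and from the last sum, which vanishes once $\delta_k\ge64v_k\ell$.

Let $\Theta(h)$ be the set of $B$ that are feasible together with some $Z$ having $H(Z)\le h$. Order the variances as $v_{(1)}\ge v_{(2)}\ge\cdots$, with $v_{(i)}=0$ for $i>K$. Define
$$V_r=\sum_{i\le\lfloor r\rfloor}v_{(i)}+(r-\lfloor r\rfloor)v_{(\lfloor r\rfloor+1)},\qquad \mathcal R=sV+s\ell(\rho+V_{h/s}).$$

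**Corollary 1.** *Let $\Omega=0$. Take either the common value $\delta=64\ell v_{(\lfloor h/s\rfloor+1)}$ or the weights $\delta_k=64\ell v_k$, which do not depend on $h$. Then, for any fixed designs,*
$$\mathbb E\mathcal L(\hat B)\le3\inf_{B\in\Theta(h)}\mathcal L(B)+C\mathcal R.$$

No estimator has a better rate.

**Theorem 2.** *Suppose the matrices $X_k^TX_k/n_k$ are all equal, and $\frac12\|u\|^2\le\|X_ku\|^2/n_k\le2\|u\|^2$ for all $2s$-sparse $u$. For every $h\ge0$ and $\rho\in[v_{\max},V]$, there is a jointly Gaussian noise law with dependence bound $\rho$ such that, in the model $y_k^*=X_k\beta_k^*$,*
$$\inf_{\tilde B}\sup_{B^*\in\Theta(h)}\mathbb E\mathcal L(\tilde B)\ge c\mathcal R.$$
*If $\rho=v_{\max}$, the noise can be taken independent and the Gram matrices may differ.*

**Remark 2.** The earlier rate $sV\ell$ is therefore optimal when $\rho\asymp V$. For independent tasks, only about $1+h/s$ of the noisiest tasks pay the logarithm. If also $v_k=v$ and $h\le sK$, then $\mathcal R=v\{Ks+(s+h)\ell\}$. For $h\le s$ this improves the earlier rate by a factor of order $\min(K,\ell)$. In this special case, a tailored complexity penalty would give the same rate by the theory of Birgé and Massart (2001). What is new here is that Zbar attains it, and how the rate depends on $\rho$ and on unequal variances.

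### 3.2 Exact Recovery of Unequal Supports

From here on, $y_k^*=X_k\beta_k^*$, where $\beta_k^*$ has support $S_k^*$ of size $s$. We take $\Omega=0$ and $\delta_k=\delta$, and write $\mathcal C=S_{\rm common}(Z^*)$.

When the rows of $X_k$ are i.i.d. $N(0,\Sigma^{(k)})$, let $\phi_k$ be the smallest eigenvalue among the principal submatrices of $\Sigma^{(k)}$ of size at most $2s$. For $T\subseteq S_k^*$, put
$$I_k(T)=(n_k-s)_+\log\big(1+\phi_k\|\beta^*_{k,T}\|^2/\sigma_k^2\big).$$

**Assumption.**

1. Every feature outside $\mathcal C$ is used by at most $m\le K/2$ tasks.
2. The numbers $w_{kj}\ge0$, for $j\in S_k^*$, satisfy one of the following.
   - (a) The designs are Gaussian with $\phi_k>0$, $\rho$ is also a dependence bound for $X_1,\dots,X_K$, and $\sum_{j\in T}w_{kj}\le v_kI_k(T)$ for all $T\subseteq S_k^*$.
   - (b) The designs are fixed, $X_{k,S_k^*}$ has rank $\min(s,n_k)$, and $\sum_{j\in S_k^*\setminus S}w_{kj}\le\|(I-P_{k,S})X_k\beta_k^*\|^2/n_k$ whenever $|S|\le s$.

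Regular supports satisfy the first part with $m=1$, and a common support with $m=0$. The number $w_{kj}$ measures the evidence that task $k$ carries about feature $j$. In case (a), Jensen's inequality permits
$$w_{kj}=v_k\frac{(n_k-s)_+}{s}\log\big(1+s\phi_k\beta_{kj}^{*2}/\sigma_k^2\big),$$
so every task with more than $s$ samples contributes. Case (b) covers shared designs. Under their assumptions, Behdin et al. show that its inequality holds with high probability for $w_{kj}=0.8\phi_k\beta_{kj}^{*2}$ in tasks with $n_k\gtrsim s\log p/\phi_k^2$, and $w_{kj}=0$ in the others.

**Theorem 3.** *Suppose the Assumption holds and $\delta\ge C_0v_{\max}L$, where $C_0$ is a universal constant. Define*
$$U_j=\{k:j\in S_k^*\setminus\hat S_k\},\qquad D=\{j\in\mathcal C:|U_j|>K/4\},\qquad\tau=\rho L+\sqrt{\rho VL}.$$
*With probability at least $1-7(pK)^{-2}$,*
$$\sum_j\sum_{k\in U_j}w_{kj}+\delta\sum_{j\in\mathcal C}\min\{|U_j|,K-|U_j|\}\lesssim(\tau+m\delta)|D|+\delta\sum_{j\notin\mathcal C}|U_j|.\tag{3}$$

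Theorem 2 of Behdin et al. charges $\delta$ for every true non-common feature, whereas (3) charges only for those that are missed. It also charges order $V\log p$ for a common feature that all tasks lose, whereas (3) charges $\tau+m\delta$. The first change makes exact recovery possible, and the second lowers the signal required.

**Corollary 2.** *In Theorem 3, suppose that, for a sufficiently large $C$,*

1. *$w_{kj}\ge C\delta$ whenever $j\in S_k^*\setminus\mathcal C$;*
2. *$\sum_{k\in U}w_{kj}+\delta(K-|U|)\ge C(\tau+m\delta)$ whenever $j\in\mathcal C$ and $U\subseteq[K]$ has $|U|>K/4$.*

*Then $\hat Z=Z^*$ with probability at least $1-7(pK)^{-2}$.*

For a common support and $\delta\ge C\tau$, these conditions reduce to $\sum_kw_{kj}\ge C\tau$. With many independent tasks, a common feature can be recovered even if each of its coefficients is far below the noise level. This remains true when other features are private to single tasks.

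To assess optimality, take $n_k=n$, $\sigma_k=\sigma$, $v=\sigma^2/n$ and $\Sigma^{(k)}=I$. Let $\mathcal B$ be the class of matrices with regular support such that

- $s_0\ge1$ features are common, with $\beta_{kj}^{*2}\ge a\sigma^2$;
- each task has $s_1=s-s_0$ private features, with $\beta_{kj}^{*2}\ge b\sigma^2$.

Allow all joint laws for which $\kappa v$ is a dependence bound for both the noise and the designs, where $1\le\kappa\le K$. Reading $0/0$ as $0$, put
$$n_0=\frac{s_1L}{\log(1+s_1b)}+\frac{s_0}{\log(1+s_0a)}\Big(\frac{\kappa L}K+\sqrt{\frac{\kappa L}K}\Big).$$

**Theorem 4.** *If $n\ge s+Cn_0$ and $\delta=C_0vL$, then $\hat Z=Z^*$ with probability at least $1-7(pK)^{-2}$, for every $B^*\in\mathcal B$ and every allowed law.*

*Conversely, suppose $p\ge\max\{256,(sK)^2\}$ and $s\le n\le cn_0$. Then every estimator of $Z^*$ fails with probability at least $1/2$ for some $B^*\in\mathcal B$ and some allowed law.*

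Thus, in the range $n\ge s$, the minimax sample size has order $s+n_0$, and $K/\kappa$ acts as the effective number of tasks.

### 3.3 The Exact Threshold

We next determine the leading constant for an individual coefficient matrix.

**Theorem 5.** *Let the tasks be independent, with $\Sigma^{(k)}=I$, $v_k=v$ and $p\ge8$. Let $\gamma,\eta\in(0,1)$ and $\Lambda=\log(sK\log p/\eta)$.*

*(i) Suppose that*
$$I_k(T)\ge400\gamma^{-2}|T|\Lambda\quad\text{for all }k\text{ and }T\subseteq S_k^*,\tag{4}$$
$$\sum_k(n_k-s)\log\Big(1+\frac{\|\beta^*_{k,F}\|^2}{\sigma_k^2}\Big)\ge2(1+\gamma)|F|\log p\quad\text{for all }F\subseteq S_{\rm all}(Z^*).\tag{5}$$
*Take $\delta=2v\log p$. The union estimator returns $Z^*$ with probability at least $1-\eta$. If $Z^*$ is regular, so does the Zbar estimator.*

*(ii) Suppose that $2sK\le p^{\gamma/4}$, and that some nonempty $F\subseteq S_{\rm all}(Z^*)$ satisfies*
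$$\sum_kn_k\log\Big(1+\frac{\|\beta^*_{k,F}\|^2}{\sigma_k^2}\Big)\le2(1-\gamma)|F|\log p.$$
*Permute the rows of $B^*$ uniformly at random. Any estimator, even one that knows the unpermuted matrix, recovers the supports with probability at most $p^{-\gamma/4}+8/(\gamma^2\log p)$.*

Equal $v_k$ can always be arranged by rescaling the responses. Condition (4) involves $p$ only through $\log\log p$. Under it, not knowing the coefficients costs at most $s$ extra samples per task, to first order. Condition (5) extends the multiple-access condition of Jin et al. (2011) to several tasks with different supports.

**Corollary 3.** *Consider $\mathcal B$ with independent tasks. Let $p\to\infty$ with $K\log(sK\log p)=o(\log p)$, fix $\gamma\in(0,1)$, and put*
$$n^*=2\log p\cdot\max\Big\{\frac{s_1}{\log(1+s_1b)},\ \frac{s_0/K}{\log(1+s_0a)},\ \frac{s_1+s_0/K}{\log(1+s_0a+s_1b)}\Big\}.$$
*If $n\ge s+(1+\gamma)n^*$, Zbar with $\delta=2v\log p$ recovers $Z^*$ with probability tending to one, uniformly over $\mathcal B$. If $n\le(1-\gamma)n^*$, the worst-case success probability of every estimator tends to zero.*

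When $s_0a+s_1b$ stays bounded, we have $s=o(n^*)$, so $n^*$ is a sharp threshold.

Our last result explains why irregular supports call for the union penalty. It shows that the factor $m$ in Corollary 2 cannot be removed.

**Proposition 1.** *Let the tasks be independent, with $X_k^TX_k=n_kI$, $v_k=v$ and $s=2$. Split them into blocks of size $m\le K/2$. Give each block its own feature, and give all tasks one common feature with squared coefficients $E/K$. Suppose $p\to\infty$, $K\le\min\{\sqrt p,m^2\log p\}$ and $E\le mv\log p/8$. Then, with probability tending to one, there is no $\delta\ge0$ for which $Z^*$ is a Zbar solution.*

## 4 Discussion

The Zbar penalty is minimax rate-optimal for prediction over all support patterns. For selection it is rate-optimal over the regular class $\mathcal B$, and it attains the exact constant in the setting of Corollary 3.

Our results concern global minimizers, and the tuning uses $s$ and the noise levels. A certified optimality gap adds a constant multiple of that gap to the bounds in Theorems 1 and 3, since their proofs only compare objective values. Theorem 3 needs $\delta\gtrsim v_{\max}L$, whereas the selection inequality of Behdin et al. is stated for every $\delta>0$. The lower bounds for dependent tasks are worst-case over laws with a given $\rho$, and a particular known covariance may allow faster rates. We do not obtain exact constants for correlated designs.

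## A Proofs of Main Results

### A.1 Proof of Theorem 1

We use two lemmas.

**Lemma A.1.** *Let $\rho$ be a dependence bound for $W_1,\dots,W_K$. If $T_k$ is a function of $W_k$ with $\mathbb Ee^{T_k/v_k}\le e^{c_k}$, then*
$$\mathbb P\Big(\sum_kT_k>\sum_kv_kc_k+\rho x\Big)\le e^{-x}.$$

*Proof.* Definition 1 with $g_k=e^{T_k/v_k}$ gives $\mathbb E\exp(\sum_kT_k/\rho)\le\exp(\sum_kv_kc_k/\rho)$. Apply Markov's inequality. ∎

**Lemma A.2.** *For every feasible $Z$, there is a set $M$ with $|M|\le s$ and $\sum_k\delta_k|S_k\triangle M|\le2H_\delta(Z)$.*

*Proof.* We may assume $\sum_k\delta_k>0$. The minimizing $\bar z$ is the weighted mean of the $z_k$. Let $z_l$ be the column closest to it. Then
$$\sum_k\delta_k\|z_k-z_l\|^2=H_\delta(Z)+\sum_k\delta_k\|z_l-\bar z\|^2\le2H_\delta(Z).$$
Take $M=S_l$. ∎

**Proof of Theorem 1.** Put $N=\sum_k\|P_{k,\hat S_k\cup S_k}\xi_k\|^2$ and $r_k=X_k(\hat\beta_k-\beta_k)/\sqrt{n_k}$. Optimality gives
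$$\mathcal L(\hat B)+H_\delta(\hat Z)+\Omega(\hat B)\le\mathcal L(B)+H_\delta(Z)+\Omega(B)+2\sum_k\langle\xi_k,r_k\rangle.$$
The last term is at most $4N+\frac14\sum_k\|r_k\|^2\le4N+\frac12\mathcal L(\hat B)+\frac12\mathcal L(B)$. Hence
$$\mathcal L(\hat B)+H_\delta(\hat Z)+2\Omega(\hat B)\le3\mathcal L(B)+2H_\delta(Z)+2\Omega(B)+8N-H_\delta(\hat Z).$$

For $|M|\le s$, define
$$T_k(M)=\max_{|S|\le s}\Big\{\tfrac14\|P_{k,S\cup S_k}\xi_k\|^2-\tfrac{\delta_k}{64}|S\setminus M|\Big\}.$$
By Lemma A.2, $8N-H_\delta(\hat Z)\le32\max_M\sum_kT_k(M)$. With $\lambda_k=\delta_k/(64v_k)$,
$$\mathbb Ee^{T_k(M)/v_k}\overset{(a)}\le4^s\sum_{i\le s}\binom pie^{-i\lambda_k}\overset{(b)}\le(4e)^se^{s(\ell-\lambda_k)_+}.$$
Here (a) uses $\mathbb Ee^{\chi^2_{2s}/4}=2^s$ and the at most $2^s$ choices of $S\cap M$. Step (b) uses $\sum_i\binom pie^{-i\ell}=(1+s/p)^p\le e^s$.

There are at most $e^{s\ell+s}$ sets $M$. By Lemma A.1 and a union bound, with probability at least $1-e^{-x}$,
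$$\max_M\sum_kT_k(M)\le sV\log(4e)+s\sum_k(v_k\ell-\delta_k/64)_++\rho(s\ell+s+x).$$
Since $\rho\le V$ and $\log(4e)<3$, the theorem follows. ∎

### A.2 Proof of Corollary 1

Take a feasible $(B,Z)$ with $H(Z)\le h$.

For the common value of $\delta$, put $\theta=v_{(\lfloor h/s\rfloor+1)}$. The identity $V_{h/s}=\theta h/s+\sum_k(v_k-\theta)_+$ shows that the two terms involving $\delta$ on the right of Theorem 1 total at most $128s\ell V_{h/s}$.

For the weights $\delta_k=64\ell v_k$, the last sum in Theorem 1 vanishes. Lemma A.2 with unit weights gives $M$ such that the numbers $t_k=|S_k\triangle M|/(2s)\in[0,1]$ have sum at most $h/s$. Therefore
$$H_\delta(Z)\le\sum_k\delta_k|S_k\triangle M|=128s\ell\sum_kt_kv_k\le128s\ell V_{h/s}.$$

In both cases, integrate the tail bound over $x$. ∎

### A.3 Proof of Theorem 2

With independent noise and all supports contained in $[s]$, we have a Gaussian location problem of minimax risk $sV$. This proves the theorem if $\ell<20$, so assume $\ell\ge20$.

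We use the standard packing argument, as in Raskutti et al. (2011). By Lemma 4.10 of Massart (2007), when $p\ge4s$ there are at least $e^{s\ell/5}$ subsets of $[p]$ of size $s$ whose pairwise symmetric differences have size above $s/2$. Let $\theta$ be uniform on their indicator vectors multiplied by $\sqrt{\ell/50}$.

Let $A$ satisfy $\frac12\|u\|^2\le\|Au\|^2\le2\|u\|^2$ for $2s$-sparse $u$. The squared distances between the possible values of $A\theta$ lie in $[s\ell/200,\,2s\ell/25]$. Given $A\theta+g$ with $g$ standard Gaussian, the Kullback–Leibler divergences are at most $s\ell/25$. Fano's inequality gives testing error at least $1/2$. Hence
$$\text{every estimator of }A\theta\text{ has Bayes squared error at least }cs\ell.\tag{6}$$

*Heterogeneity.* Use independent noise and let $q=\min(\lfloor h/s\rfloor,K)$. Give each of the $q$ noisiest tasks $\beta_k^*=\sqrt{v_k}\theta_k$, with independent copies $\theta_k$ of $\theta$. Set the other columns to zero. Taking $\bar z=0$ shows that $H\le qs\le h$. By independence and (6), the Bayes risk is at least $cs\ell V_q\ge cs\ell(V_{h/s}-\rho)$.

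*Dependence.* List the tasks by decreasing variance. Let $G$ be the longest initial segment with $\sum_{k\in G}v_k\le\rho$. Then $\sum_{k\in G}v_k\ge\rho/2$. Because the Gram matrices agree, we can write $X_k/\sqrt{n_k}=O_kA$ for $k\in G$, where $O_k$ has orthonormal columns.

For $k\in G$, set $O_k^T\xi_k=\sqrt{v_k}g$ and $\beta_k^*=\sqrt{v_k}\theta$. Let all remaining noise components be independent, and all remaining columns of $B^*$ be zero. By Remark 1, $\rho$ is a dependence bound. Also $B^*\in\Theta(0)$. The statistic $A\theta+g$ is sufficient for $\theta$, so (6) gives Bayes risk at least $cs\ell\rho/2$. If $\rho=v_{\max}$, then $G$ is a singleton and no relation between the designs is needed.

The largest of the three lower bounds is at least a constant multiple of $\mathcal R$. ∎

### A.4 Proof of Theorem 3

For $Q\subseteq[p]$, define the reference supports
$$R_k^Q=\big(S_k^*\setminus(Q\cap\mathcal C)\big)\cup(Q\setminus\mathcal C).$$
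Every task drops the common features in $Q$ and adopts the other features in $Q$. The first lemma shows that the penalty controls the distance to such a reference.

**Lemma A.3.** *Let $Z$ be feasible. Put $u_j=\#\{k:j\in S_k^*\setminus S_k\}$, $u_0=\sum_{j\notin\mathcal C}u_j$ and $D=\{j\in\mathcal C:u_j>K/4\}$. There is a set $Q$ such that $d=\sum_k|S_k\triangle R_k^Q|$ satisfies*
$$H(Z)-H(Z^*)\ge\frac d4-m|D|-2u_0,\qquad|Q|\le5|D|+\frac{4d}K,\qquad d\ge\sum_{j\in\mathcal C}\min(u_j,K-u_j).$$

*Proof.* Let $m_j^*$ be the true multiplicity of $j$, and let $x_j=\#\{k:j\in S_k\setminus S_k^*\}$. Since $|S_k|\le|S_k^*|$, we have $\sum_jx_j\le\sum_ju_j$. Put
$$A=\{j\notin\mathcal C:x_j>(K-m_j^*)/2\},\qquad Q=D\cup A.$$
Counting feature by feature gives
$$d=\sum_{j\notin\mathcal C}\min(x_j,K-m_j^*-x_j)+u_0+\sum_{j\in\mathcal C\setminus D}u_j+\sum_{j\in D}(K-u_j).\tag{7}$$
This proves the third claim. The second follows from $|A|K/4\le\sum_jx_j\le\sum_ju_j\le K|D|+d$.

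For $j\notin\mathcal C$,
$$\begin{aligned}\psi(m_j^*+x_j-u_j)-\psi(m_j^*)&\overset{(a)}\ge\frac{x_j(K-m_j^*-x_j)}K-\frac{m_j^*x_j}K-u_j\\&\overset{(b)}\ge\frac14\min(x_j,K-m_j^*-x_j)-\frac{mx_j}K-u_j.\end{aligned}$$
Here (a) holds because $\psi$ is 1-Lipschitz on $[0,K]$, and (b) because $m_j^*\le m\le K/2$. Sum over all features and use $\sum_jx_j\le u_0+\sum_{j\in\mathcal C}u_j$ to get
$$H(Z)-H(Z^*)\ge\frac14\sum_{j\notin\mathcal C}\min(x_j,K-m_j^*-x_j)-\frac32u_0+\sum_{j\in\mathcal C}\frac{u_j(K-u_j-m)}K.$$
A term of the last sum is at least $u_j/4$ if $j\notin D$, and at least $(K-u_j)/4-m$ if $j\in D$. Comparison with (7) proves the first claim. ∎

**Lemma A.4.** *Let $\rho$ be a dependence bound for $W_1,\dots,W_K$. For $Q\subseteq[p]$ and $|S|\le s$, let $Y_k(Q,S)$ be a function of $W_k$ such that*
$$\mathbb Ee^{Y_k(Q,S)/v_k}\le e^{|S\triangle R_k^Q|},\qquad Y_k(\emptyset,S_k^*)=0.$$
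*With probability at least $1-2(pK)^{-2}$, all $Q$ and all feasible $Z$ satisfy*
$$\sum_kY_k(Q,S_k)\le5v_{\max}L\sum_k|S_k\triangle R_k^Q|+4\rho L|Q|.$$

*Proof.* Put $T_k(Q)=\max_S\{Y_k(Q,S)-5v_kL|S\triangle R_k^Q|\}$. Since $L\ge1$,
$$\mathbb Ee^{T_k(Q)/v_k}\le(1+e^{-4L})^p\le\exp(pe^{-4L}).$$
Also $Vpe^{-4L}\le\rho$. For $Q\ne\emptyset$, Lemma A.1 therefore gives $\sum_kT_k(Q)\le4\rho L|Q|$, except with probability $e^{-3L|Q|}$. These probabilities sum to $(1+e^{-3L})^p-1\le(pK)^{-2}$.

For $Q=\emptyset$, apply Markov's inequality to each $k$ and each $S\ne S_k^*$. The probability that some $T_k(\emptyset)$ is positive is at most $K\{(1+e^{-4L})^p-1\}\le(pK)^{-2}$. ∎

**Proof of Theorem 3.** Write $R=R_k^Q$ and $r_k(S)=(I-P_{k,S})X_k\beta_k^*/\sqrt{n_k}$. Define
$$\begin{aligned}Y_k^{(1)}&=-\tfrac12\langle\xi_k,r_k(S)\rangle-\tfrac18\|r_k(S)\|^2,\\ Y_k^{(2)}&=\tfrac14\|(P_{k,S\cup R}-P_{k,R})\xi_k\|^2,\\ Y_k^{(3)}&=\tfrac12\sum_{j\in S_k^*\setminus S}w_{kj}-\tfrac12\|r_k(S)\|^2.\end{aligned}$$
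Given the designs, $\mathbb Ee^{Y_k^{(1)}/v_k}=1$ and $\mathbb Ee^{Y_k^{(2)}/v_k}\le2^{|S\setminus R|/2}$.

Under Assumption 2(b), $Y_k^{(3)}\le0$. Under 2(a), $n_k\|r_k(S)\|^2$ has the law of $\nu\chi^2_{(n_k-|S|)_+}$, where, for a row $x$ of $X_k$,
$$\nu=\operatorname{Var}(x^T\beta_k^*\mid x_S)\ge\phi_k\|\beta^*_{k,S_k^*\setminus S}\|^2.$$
Thus $\mathbb Ee^{-\|r_k(S)\|^2/(2v_k)}\le e^{-I_k(S_k^*\setminus S)/2}$, and $\mathbb Ee^{Y_k^{(3)}/v_k}\le1$. Lemma A.4 applies to all three families.

Next we compare the reference with the truth. Put
$$M_k=P_{k,R}-P_{k,S_k^*},\qquad G_k(Q)=\xi_k^TM_k\xi_k.$$
The matrix $M_k$ has norm at most one and rank at most $|Q|$. Its trace is at most $(|R|-s)_+$, almost surely in case 2(a). Since $-\frac12\log(1-2y)\le y+2y^2$ for $|y|\le1/4$, we have, given the designs,
$$\log\mathbb Ee^{tG_k(Q)/v_k}\le t\operatorname{tr}M_k+2t^2|Q|\qquad(0<t\le1/4).$$
Apply Lemma A.1 with $t=\min\{1/4,\sqrt{\rho L/V}\}$ and $x=3L|Q|$. Except with probability $(pK)^{-2}$, every $Q$ satisfies
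$$\sum_k\{G_k(Q)-v_k\operatorname{tr}M_k\}\le(2tV+3\rho L/t)|Q|\le12\tau|Q|.\tag{8}$$
The case $Q=\emptyset$ is trivial. The four events hold together with probability at least $1-7(pK)^{-2}$.

Let $\mathrm{RSS}_k(S)=\|(I-P_{k,S})y_k\|^2/n_k$. Expanding the square and using $P_{k,S}\preceq P_{k,S\cup R}$ gives
$$\begin{aligned}\mathrm{RSS}_k(S)-\mathrm{RSS}_k(S_k^*)&=\|r_k(S)\|^2+2\langle\xi_k,r_k(S)\rangle-\|P_{k,S}\xi_k\|^2+\|P_{k,S_k^*}\xi_k\|^2\\&\ge\tfrac12\sum_{j\in S_k^*\setminus S}w_{kj}-4Y_k^{(1)}-4Y_k^{(2)}-Y_k^{(3)}-G_k(Q).\end{aligned}$$

Take $Q,d,u_0$ from Lemma A.3 applied to $\hat Z$, and put $w=\sum_j\sum_{k\in U_j}w_{kj}$. Then
$$\begin{aligned}\sum_k\{\mathrm{RSS}_k(\hat S_k)-\mathrm{RSS}_k(S_k^*)\}&\overset{(a)}\ge\tfrac12w-46v_{\max}Ld-48\tau|Q|\\&\overset{(b)}\ge\tfrac12w-430v_{\max}Ld-240\tau|D|.\end{aligned}$$
Step (a) uses Lemma A.4, (8) and $\sum_k(|R_k^Q|-s)_+\le d$. Step (b) uses $|Q|\le5|D|+4d/K$ and $\tau\le2Kv_{\max}L$.

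By optimality, the left side plus $\delta\{H(\hat Z)-H(Z^*)\}$ is at most zero. With $C_0=3440$, Lemma A.3 gives
$$\tfrac12w+\tfrac18\delta d\le(240\tau+m\delta)|D|+2\delta u_0.$$
The lower bound on $d$ in that lemma yields (3). ∎

### A.5 Proof of Corollary 2

For $j\in D$, we have $\min\{|U_j|,K-|U_j|\}\ge(K-|U_j|)/3$. The left side of (3) is therefore at least $\frac C3\{(\tau+m\delta)|D|+\delta u_0\}$. For large $C$ this forces $|D|=u_0=0$. The right side of (3) then vanishes, so every $U_j$ is empty. Thus $S_k^*\subseteq\hat S_k$, and $|\hat S_k|\le s$ gives equality. ∎

### A.6 Proof of Theorem 4

*Upper bound.* For $0\le x\le s_0$ and $0\le y\le s_1$, concavity gives
$$\log(1+xa+yb)\ge\max\Big\{\frac x{s_0}\log(1+s_0a),\ \frac y{s_1}\log(1+s_1b)\Big\}.\tag{9}$$
So Assumption 2(a) holds with $w_{kj}=\frac{v(n-s)}{2s_0}\log(1+s_0a)$ for common features and $w_{kj}=\frac{v(n-s)}{2s_1}\log(1+s_1b)$ for private ones. Here $m\le1$, $\tau=v(\kappa L+\sqrt{\kappa KL})$ and $\delta\le C_0\tau$. Both conditions of Corollary 2 follow from $n-s\ge Cn_0$.

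*Lower bound.* As in Wang et al. (2010), we reveal and subtract all but $t\le s$ features. The hidden features form a uniform $t$-subset of at least $p/2$ unused positions. Its entropy is at least
$$t\log\frac p{2s}\ge\frac t2\log p\ge\max\{tL/3,\,4\log2\}.$$
By Fano's inequality, the error probability is at least $1/2$ if every hypothesis has divergence at most $tL/12$ from one fixed law. Take $c=1/54$. If $n\le cn_0$, one of the following three cases holds.

*Case 1: $s_1\ge1$ and $n\log(1+s_1b)\le3cs_1L$.* Use independent tasks, and hide the private features of task 1, with coefficients $\sigma\sqrt b$. Compare with the law in which the residual response is independent of the design and has the same marginal distribution. The divergence is $\frac n2\log(1+s_1b)\le s_1L/12$.

In the other two cases, split the tasks into $K'\le3K/\kappa$ independent blocks of size at most $\kappa$. Tasks in one block share their design, noise and common coefficients. This law is allowed by Remark 1. After subtraction, each block is equivalent to one task.

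*Case 2: $n\log(1+s_0a)\le3cs_0\kappa L/K$.* Hide all common features, with coefficients $\sigma\sqrt a$. The same comparison gives divergence $\frac{K'n}2\log(1+s_0a)\le s_0L/12$.

*Case 3: $\kappa L\le K$ and $n\log(1+s_0a)\le3cs_0\sqrt{\kappa L/K}$.* Since $n\ge s_0$, we have $\log(1+s_0a)\le1$. Hence $s_0a\le2\log(1+s_0a)$, and $na\le6c\sqrt{\kappa L/K}$.

Hide one common feature, with coefficients $\pm\sigma\sqrt a$ and independent uniform signs across blocks. Compare the sign mixture with the law in which this feature is absent. Given its design column $x$ in one block, the likelihood ratio has second moment $\cosh(a\|x\|^2)$. The divergence for that block is at most
$$\mathbb E\log\cosh(a\|x\|^2)\le\tfrac12a^2\mathbb E\|x\|^4\le\tfrac32a^2n^2.$$
The total over blocks is at most $162c^2L\le L/12$. ∎

### A.7 Proof of Theorem 5

Divide $y_k$ and $\beta_k^*$ by $\sigma_k$, and divide the objective by $v$. The noise becomes standard, the loss becomes the unnormalized residual sum of squares, and the penalty coefficient becomes $2\log p$.

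We use one elementary fact. If $(\epsilon,\zeta)$ is a standard Gaussian pair with correlation $(1+\nu)^{-1/2}$, then $\epsilon-\zeta$ and $\epsilon+\zeta$ are independent. Hence, for independent standard normals $g_1,g_2$,
$$\epsilon^2-\zeta^2\overset d=2\sqrt{\nu/(1+\nu)}\,g_1g_2.\tag{10}$$

**Part (i).** Condition (4) implies $n_k>s$. Fix a feasible $Z\ne Z^*$ and put
$$T_k=S_k^*\setminus S_k,\qquad t=\sum_k|T_k|\ge1,\qquad\nu_k=\|\beta^*_{k,T_k}\|^2,\qquad J=\sum_kI_k(T_k).$$
Let $g=|S_{\rm all}(Z)\setminus S_{\rm all}(Z^*)|$, so that $g\le t$. Define
$$\zeta_k=\frac{\epsilon_k+X_{k,T_k}\beta^*_{k,T_k}}{\sqrt{1+\nu_k}},\qquad\Pi_k=I-P_{k,S_k\cap S_k^*}.$$
The vector $\zeta_k$ is standard Gaussian and independent of $X_{k,S_k}$.

The loss of task $k$ is $(1+\nu_k)\|(I-P_{k,S_k})\zeta_k\|^2$ at $S_k$, and at most $\|\Pi_k\epsilon_k\|^2$ at $S_k^*$. Moving from $Z^*$ to $Z$ therefore reduces the loss by at most $\Delta_1+\Delta_2$, where
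$$\begin{aligned}\Delta_1&=\sum_k\big(\|\Pi_k\epsilon_k\|^2-\|\Pi_k\zeta_k\|^2\big),\\ \Delta_2&=\sum_k\big(\|(P_{k,S_k}-P_{k,S_k\cap S_k^*})\zeta_k\|^2-\nu_k\|(I-P_{k,S_k})\zeta_k\|^2\big).\end{aligned}$$

The term $\Delta_1$ depends only on the deleted entries, so its union bound does not involve the $p$ candidate features. The projection $\Pi_k$ has rank $n_k-s+|T_k|$ and is independent of $(\epsilon_k,\zeta_k)$. By (10), for $0<u\le1/4$,
$$\log\mathbb Ee^{u\Delta_1}\le4u^2\sum_k(n_k-s+|T_k|)\frac{\nu_k}{1+\nu_k}\le4u^2(J+t).$$
Take $u=\gamma/16$. Except with probability $e^{-3t\Lambda}$,
$$\Delta_1\le\tfrac\gamma4(J+t)+48t\Lambda/\gamma.\tag{11}$$
There are at most $(sK)^t$ sets of $t$ deleted entries. So (11) holds for all $Z$, except with probability $\sum_{t\ge1}e^{-2t\Lambda}\le\eta/2$.

In $\Delta_2$, the two projections for task $k$ are orthogonal to each other. Their ranks are at most $|T_k|$ and at least $n_k-s$, respectively. With $\theta=1-1/\log p\ge1/2$,
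$$\mathbb Ee^{\theta\Delta_2/2}\le(1-\theta)^{-t/2}\prod_k(1+\theta\nu_k)^{-(n_k-s)/2}\le(\log p)^{t/2}e^{-\theta J/2}.$$
Thus, except with probability $p^{-g}e^{-8t\Lambda}$,
$$\Delta_2\le-J+\frac{t\log\log p+2g\log p+16t\Lambda}\theta\le-J+2g\log p+38t\Lambda.\tag{12}$$
The last step uses $\log p/\theta\le\log p+2$ and $g\le t$.

A matrix $Z$ with given $(t,g)$ is determined by its $t$ deleted entries, its $g$ new features, and at most $t$ added entries among at most $2sK^2$ positions. The number of such matrices is at most
$$(sK)^tp^g(2sK^2+1)^t\le p^g(sK)^{5t}.$$
There are $t+1\le(sK)^t$ values of $g$. So (12) also holds for all $Z$, except with probability $\sum_{t\ge1}e^{-2t\Lambda}\le\eta/2$.

Let $F=S_{\rm all}(Z^*)\setminus S_{\rm all}(Z)$. On the two events,
$$\Delta_1+\Delta_2\le-(1-\tfrac\gamma4)J+2g\log p+\frac{87t\Lambda}\gamma\overset{(a)}<-(1-\tfrac\gamma2)J+2g\log p\overset{(b)}\le2(g-|F|)\log p.$$
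Step (a) uses (4). Step (b) uses $F\cap S_k^*\subseteq T_k$, condition (5) and $(1-\gamma/2)(1+\gamma)\ge1$.

Now $g-|F|=|S_{\rm all}(Z)|-|S_{\rm all}(Z^*)|$, so $Z$ has a strictly larger union objective than $Z^*$. If $Z^*$ is regular, (2) gives $H(Z)-H(Z^*)\ge g-|F|$, and the same conclusion holds for Zbar.

**Part (ii).** We use the information-density method, as in Scarlett and Cevher (2017). Put $f=|F|$. Reveal the positions of the nonzero rows outside $F$ and the relative order of the rows in $F$. Subtract the known contributions. The set of positions of $F$ is then uniform over
$$M\ge\{p/(2f)\}^f\ge p^{(1-\gamma/4)f}$$
possibilities.

Define $\nu_k$ and $\zeta_k$ as above, with $T_k=F\cap S_k^*$. Let $\mathbb Q$ be the law under which the residual responses are independent $N(0,(1+\nu_k)I)$ vectors, independent of the designs. Under the true hypothesis, its log likelihood ratio against $\mathbb Q$ is
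$$\iota=\frac12\sum_k\big\{n_k\log(1+\nu_k)+\|\zeta_k\|^2-\|\epsilon_k\|^2\big\}.$$
By assumption, $\mathbb E\iota\le(1-\gamma)f\log p$. By (10),
$$\operatorname{Var}\iota=\sum_k\frac{n_k\nu_k}{1+\nu_k}\le2f\log p.$$

The decision regions of an estimator are disjoint. Changing measure to $\mathbb Q$ on $\{\iota\le x\}$ therefore bounds its success probability by $\mathbb P(\iota>x)+e^x/M$. Take $x=(1-\gamma/2)f\log p$ and apply Chebyshev's inequality. ∎

### A.8 Proof of Corollary 3

Suppose $n-s\ge(1+\gamma)n^*$. The function
$$(x,y)\mapsto(n-s)\log(1+xa+yb)-2(1+\gamma)(x/K+y)\log p$$
is concave on $[0,s_0]\times[0,s_1]$ and nonnegative at the four corners. It is therefore nonnegative throughout. Given $F$, evaluate it at $x=|F\cap\mathcal C|$ and $y=|(F\cap S_k^*)\setminus\mathcal C|$, and sum over $k$. This gives (5).

By (9), $I_k(T)\ge|T|\log p/K$. Hence (4) holds for large $p$ with $\eta=1/\log p$, and Theorem 5(i) applies.

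For the converse, take coefficients of the smallest allowed magnitudes. Apply Theorem 5(ii) with $F$ equal to the private features of one task, to $\mathcal C$, or to $S_{\rm all}(Z^*)$, according to which term attains the maximum in $n^*$. ∎

### A.9 Proof of Proposition 1

Scale so that $v=1$. Up to a constant, the objective is
$$-\sum_k\sum_{j\in S_k}Y_{kj}^2+\delta H(Z),$$
where the $Y_{kj}\sim N(\beta_{kj}^*,1)$ are independent. Label the common feature 1, and label the feature of the first block $G$ as 2. We exhibit two feasible changes of $Z^*$ that do not depend on $\delta$.

First, in task 1, replace feature 1 by the unused feature with the largest $Y_{1j}^2$. This maximum is $(2+o_P(1))\log p$, while
$$Y_{11}^2\le2E/K+O_P(1)\le\tfrac18\log p+O_P(1).$$
The penalty rises by at most $2\delta$. With probability tending to one, the objective decreases for every $\delta\le\frac12\log p$.

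Second, remove feature 1 from all tasks and give feature 2 to all tasks. The loss rises by
$$\sum_kY_{k1}^2-\sum_{k\notin G}Y_{k2}^2=E+m+O_P(\sqrt{K+E})\le\big(\tfrac18+o_P(1)\big)m\log p.$$
The penalty falls by $\delta\psi(m)\ge\delta m/2$. With probability tending to one, the objective decreases for every $\delta\ge\frac12\log p$. ∎
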